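# How Much Missing Data Can a Linear Rank Statistic Tolerate? Exact Limits with Applications to Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the largest proportion of incomplete pairs at which the exact bounds of a linear rank statistic can still establish positive dependence. For Spearman's footrule this proportion is $(3-\sqrt3)/6\approx21.1\%$. Among linear statistics that are monotone in concordance, the optimum is $(5-\sqrt5)/10\approx27.6\%$, which is below the value for Kendall's $\tau$. It falls to $25\%$ if reversing a ranking must reverse the sign of the centred statistic. Without monotonicity, the optimum is $(3-\sqrt5)/2\approx38.2\%$. Each constant is attained by an explicit statistic. The matching upper bounds hold at finite sample sizes for arbitrary scores, and in the two monotone classes for arbitrary observed values. As an application, we give independence tests that are valid under any missingness mechanism and detect strong dependence at proportions where the footrule test can never reject.

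## 1 Introduction

We consider two vectors $X,Y\in\mathbb R^n$, each without ties, in which some components are missing. Zeng, Adams and Bodenham [11] computed the smallest and largest values of Spearman's footrule over all imputations of such data. They proposed rejecting independence when this whole range lies in one tail of the null distribution. The resulting test needs no assumption on why the data are missing.

In their simulations the test typically has good power while fewer than about $15\%$ of the pairs are incomplete, and the power then falls to zero. Their bounds are exact, so sharper bounds cannot repair this. A different statistic might. The footrule is one member of the family $\sum_i c(R_i,S_i)$, where $R_i,S_i$ are the ranks of the $i$th pair, and the same testing principle applies to every member.

We therefore ask: **how much missing data can the best such statistic tolerate, and which statistic is best?**

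### 1.1 Contributions

Theorem 2.2 answers this question for three nested classes of statistics. Table 1 compares the answers with the values for familiar coefficients.

| Statistic or class | Tolerance | Source |
|---|---|---|
| Spearman's $\rho$ | $20.6\%$ | known [2, 3] |
| Spearman's footrule | $21.1\%$ | Proposition 2.3 |
| **Best reversible linear statistic** | $1/4=25\%$ | Theorem 2.2 |
| **Best monotone linear statistic** | $(5-\sqrt5)/10\approx27.6\%$ | Theorem 2.2 |
| Kendall's $\tau$ (not linear) | $29.3\%$ | known [2, 3] |
| **Best linear statistic** | $(3-\sqrt5)/2\approx38.2\%$ | Theorem 2.2 |

*Table 1: The largest proportion of incomplete pairs at which perfect dependence remains detectable.*

The three optima are attained by Blomqvist's quadrant count, by a three-window version of the footrule, and by the number of pairs whose ranks differ by more than $0.382n$. For the upper bounds we construct random imputations whose expected statistic is at least the null mean, simultaneously for every statistic in the class.

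Theorem 2.11 treats the case where only $X$ has missing values and these are missing completely at random. The threshold is then $1/2$.

### 1.2 Missing data mechanisms

Except in Theorem 2.11 and its consequence for testing, the missing entries may depend on the data in any way. Following [11], *Missing Case I* means that one vector, say $Y$, is fully observed. *Missing Case III* means that each pair is either fully observed or fully missing.

### 1.3 Related work

Bounding over all values of the missing data was used by Horowitz and Manski [6], and the footrule bounds are due to [7, 11]. Cutbill and Tabri [4] study worst-case bounds for the population value of Kendall's $\tau$. Tabri [8] gives sharp Fréchet–Hoeffding bounds under incomplete observation. These works do not optimise over rank statistics.

Our criterion is the missing-data form of Ylvisaker's test resistance [10], and equivalently of the breakdown point of a correlation coefficient. The closest earlier work is that of Capéraà and Garralda Guillem [3], who evaluated the resistance of rank tests of independence and showed that Kendall's test is more resistant than Spearman's. Boudt, Cornelissen and Croux [2] compare breakdown points of several rank correlations.

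We claim no novelty for the criterion or for its values at classical coefficients. To our knowledge, the optima over the three classes and the constructions proving them are new. In particular, they extend the comparison in [3] from Spearman's $\rho$ to every monotone linear statistic. Proving an impossibility result through a least favourable mixture is a standard minimax device.

## 2 Exact Limits on the Proportion of Missing Data

### 2.1 Notation and definitions

Write $[n]=\{1,\dots,n\}$. A pair is *complete* if both entries are observed, and $m$ is the number of incomplete pairs. An *imputation* fills in the missing entries without creating ties. It determines ranks $(R_i,S_i)$, $i\in[n]$.

Let $(R_i',S_i')$ be the ranks of a complete pair among the complete pairs, and let $D'=\sum_i|R'_i-S'_i|$. The data are *concordant* if $D'=0$.

A *linear rank statistic* [5] is
$$T=\sum_{i=1}^n c(R_i,S_i),$$
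where $c$ is any real array, which may depend on $n$. Small values are taken to indicate positive dependence, as for the footrule $D=\sum_i|R_i-S_i|$. Under independence, $T$ has mean $\mu(T)=n^{-1}\sum_{k,l}c(k,l)$. Its exact bounds over all imputations are $T_{\min}$ and $T_{\max}$. The data are *inconclusive for $T$* if
$$T_{\min}\le\mu(T)\le T_{\max}.$$

Put $N(k,l)=\#\{i:R_i\le k,\ S_i\le l\}$ and
$$w(k,l)=c(k+1,l)+c(k,l+1)-c(k,l)-c(k+1,l+1).$$
Summation by parts gives the familiar identity (compare [9])
$$T-\mu(T)=\sum_{k,l=1}^{n-1}w(k,l)\Big\{\frac{kl}{n}-N(k,l)\Big\}.\tag{1}$$

We call $T$ *monotone* if $w\ge0$. Equivalently, making two discordant pairs concordant by exchanging their $Y$-ranks never increases $T$. A monotone statistic is *reversible* if also $w(k,l)=w(k,n-l)$, so that reversing $Y$ changes the sign of $T-\mu(T)$.

With our orientation, Spearman's $\rho$, Gini's $\gamma$ and the normal scores correlation are reversible. The footrule is monotone but not reversible.

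**Definition 2.1.** The *tolerance* of a sequence of statistics is the supremum of those $s$ such that, for all large $n$, we have $T_{\max}<\mu(T)$ for all concordant data with $m\le sn$. It is zero if there is no such $s$.

Define
$$s_M=\frac{5-\sqrt5}{10},\qquad s_L=\frac{3-\sqrt5}{2}.$$
These satisfy $5s_M^2-5s_M+1=0$ and $(1-s_L)^2=s_L$.

**Theorem 2.2.** *The largest tolerance is $1/4$ among reversible statistics, $s_M$ among monotone statistics, and $s_L$ among all linear rank statistics. Each value is attained.*

Attainment follows from the results of Section 2.2 with $D'=0$. Optimality follows from Theorems 2.8 and 2.10. All proofs are in the Supplementary Material.

### 2.2 Lower bounds on the tolerance

Let $G(k,l)=\min(k,l)-N(k,l)$. For $k\le l$, let
$$A(k,l)=G(k,l)+G(l,k)=\#\{i:\min(R_i,S_i)\le k,\ \max(R_i,S_i)>l\}.$$
We say that the pairs counted by $A(k,l)$ *straddle the window* $(k,l)$. Both $G(k,l)$ and $A(k,l)$ are monotone linear statistics, and $\mu(A(k,l))=2k(n-l)/n$.

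#### 2.2.1 Spearman's footrule

The footrule is $D=\sum_kA(k,k)$, with $\mu(D)=(n^2-1)/3$.

**Proposition 2.3.** *For concordant data with $m\le n/2$, we have $D_{\max}\le2m(n-m)$. Under Missing Case III with $n\ge4$ and $m\ge(3-\sqrt3)n/6$, the data are inconclusive for $D$, whatever the observed values. Hence the tolerance of $D$ is $(3-\sqrt3)/6$.*

#### 2.2.2 Reversible statistics

Let $Q$ be the average of $G(k,l)$ over $k,l\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. This is Blomqvist's statistic [1], and it is reversible.

**Proposition 2.4.** *For any data, $Q_{\max}\le m+\sqrt{D'/2}$. Moreover, $\mu(Q)\ge n/4-1/2$.*

#### 2.2.3 Monotone statistics

For $n\ge12$, put
$$h=\lfloor s_Mn\rfloor,\qquad t=\Big\lfloor\frac{(1-3s_M)n}2\Big\rfloor,\qquad k_0=\Big\lfloor\frac{n-h}2\Big\rfloor+t,\qquad l_0=k_0+h-2t.$$
Define the *three-window statistic*
$$H=A(t,\,t+h)+A(k_0,\,l_0)+A(n-t-h,\,n-t).$$
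As fractions of $n$, its windows are approximately $(0.085,0.362)$, $(0.447,0.553)$ and $(0.638,0.915)$.

**Theorem 2.5.** *For any data with $m\le h$,*
$$H_{\max}\le m+4t+6\sqrt{D'/2}.$$
*Moreover, $\mu(H)=h+4t+O(1)$.*

An imputation can push complete pairs across the middle window. It does so only at the expense of straddlers of the outer windows, and the windows are chosen to balance these two effects.

#### 2.2.4 General linear statistics

Put $b=\lfloor s_Ln\rfloor$ and define the *band statistic* $B=\#\{i:|R_i-S_i|>b\}$.

**Proposition 2.6.** *For any data with $m\le b$, we have $B_{\max}\le m+D'/(b-m+1)$. Moreover, $\mu(B)>s_Ln-1$.*

### 2.3 Upper bounds on the tolerance

#### 2.3.1 Monotone and reversible statistics

Under Missing Case III, consider the imputation that gives $r$ missing pairs the ranks $(j,n+1-j)$, $j\le r$. It gives the other $m-r$ missing pairs the ranks $(n+1-j,j)$, $j\le m-r$. By [11, Theorem 2.20], one of these $m+1$ imputations maximises the footrule.

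For a general monotone statistic we choose $r$ at random. The relevant functions are
$$C_x(u,v)=\max\{0,\ u+v-1,\ \min(u-x,\ v-s+x)\},\qquad 0\le x\le s.$$

**Lemma 2.7.** *Let $s=s_M$ and $\theta=(1-2s)/4$. Let $\xi$ have an atom of mass $s$ at each of $0$ and $s$, and density $2$ on $(0,\theta)\cup(s-\theta,s)$. Then $E\,C_\xi(u,v)\le uv$ for all $u,v\in[0,1]$.*

**Theorem 2.8.** *Suppose Missing Case III holds, with arbitrary observed values.*

1. *If $m\ge s_Mn+1$, the data are inconclusive for every monotone statistic.*
2. *If $m\ge n/4$, the data are inconclusive for every reversible statistic.*

#### 2.3.2 General linear statistics

Call a random permutation $\sigma$ of $[n]$ *balanced* if each $\sigma(i)$ is uniform on $[n]$. Under a balanced permutation, the expectation of every linear statistic equals its null mean.

**Lemma 2.9.** *For $n\ge66$, there is a balanced random permutation of $[n]$ that always contains an increasing subsequence of length at least $(1-s_L)n-5\sqrt n$.*

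**Theorem 2.10.** *Suppose Missing Case III holds. The data are inconclusive for every linear rank statistic if either*

1. *they are concordant and $m\ge s_Ln+5\sqrt n$, or*
2. *$m\ge n/2$.*

We do not know whether $s_L$ is also the threshold for all non-concordant data. Theorem 2.10 places that threshold in $[s_L,1/2]$.

**Remark 1.** The constants in Theorem 2.2 are unchanged if only $X$ may have missing values. Any ranking with $n-m$ mutually concordant pairs is an imputation of a perfectly concordant sample whose $X$-values were deleted at the other $m$ ranks of $Y$.

### 2.4 Additional results

In Remark 1 the missing entries are chosen adversarially. If they are chosen at random, the threshold is higher. Let
$$V(c)=\frac1n\sum_{k=1}^n\sum_{l=1}^{n-1}|c(k,l+1)-c(k,l)|.$$
This is at most $3$ for each of $D/n$, $Q$, $H$ and $B$.

**Theorem 2.11.** *Suppose $Y$ is fully observed, and each entry of $X$ is missing with probability $s$, independently of the other entries and of the data.*

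1. *If $s<1/2$, then $Q_{\max}\le sn/2+\sqrt{D'/2}+o_P(n)$.*
2. *If $s>1/2$ and $V(c)=O(1)$, then for any data,*
$$T_{\min}-O_P(\log n)\le\mu(T)\le T_{\max}+O_P(\log n).$$

**Remark 2.** These limits are specific to linear statistics. For concordant data, every imputation has at most $\binom n2-\binom{n-m}2$ discordances. Their null mean is $\frac12\binom n2$, which explains the value $1-1/\sqrt2>s_M$ for Kendall's $\tau$.

The length of the longest increasing subsequence goes further. Its null probability of reaching $L$ is at most $\binom nL/L!$, so it detects concordant data once $n-m\ge3\sqrt n$ and $n$ is large.

## 3 Independence Testing with Missing Data

Choose critical values $\gamma_-$ and $\gamma_+$ so that, for complete data under independence, each of $T<\gamma_-$ and $T>\gamma_+$ has probability at most $\alpha/2$. The *bounds test* rejects if $T_{\max}<\gamma_-$ or $T_{\min}>\gamma_+$. As in [11], it has level $\alpha$ under every missingness mechanism, because the true data form one of the imputations.

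### 3.1 When the test cannot reject

Suppose $\gamma_-\le\mu(T)\le\gamma_+$, as holds for any normal approximation centred at the mean. Then inconclusive data are never rejected. Under Missing Case III, the power against **every** alternative is therefore exactly zero in each of the following situations:

- for the footrule, when $n\ge4$ and $m\ge(3-\sqrt3)n/6$;
- for any reversible statistic, when $m\ge n/4$;
- for any monotone statistic, when $m\ge s_Mn+1$;
- for any linear statistic, when $m\ge n/2$.

Similarly, in the setting of Theorem 2.11(2), the power tends to zero if both critical values are at distance of order $\sqrt n$ from the mean.

### 3.2 When the test is consistent

**Proposition 3.1.** *Let the pairs be independent and identically distributed, with continuous marginal distribution functions $F_1,F_2$. Put $\phi=E|F_1(X(1))-F_2(Y(1))|$. Suppose at most $sn$ pairs are made incomplete, by any mechanism, and let $\gamma_-$ be the largest admissible lower critical value. Then the power of the bounds test tends to one*

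- *for $Q$, if $s+\sqrt{\phi/2}<1/4$;*
- *for $H$, if $s+6\sqrt{\phi/2}<s_M$;*
- *for $B$, if $s+\sqrt\phi<s_L$.*

*This remains true if the exact upper bound is replaced by the bound in Section 2.2.*

The bounds in Section 2.2 depend only on $m$ and $D'$, so they can be computed in $O(n\log n)$ steps. Since $\phi\to0$ as the dependence becomes perfect, each test succeeds up to its tolerance against sufficiently strong alternatives. We make no claim that these tests are more powerful than the footrule test against weak dependence.

# Supplementary Material

## A Some important lemmas

**Lemma A.1.** *In any imputation, every complete pair satisfies $|R_i-S_i|\le|R_i'-S_i'|+m$. If the data are concordant, then also $G(k,l)\le m$ for all $k,l$.*

*Proof.* Both $R_i-R_i'$ and $S_i-S_i'$ lie in $[0,m]$, which gives the first claim.

At least $k-m$ complete pairs have $R_i\le k$, and at least $l-m$ have $S_i\le l$. For concordant data these two sets are nested. Hence $N(k,l)\ge\min(k,l)-m$. ∎

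**Lemma A.2.** *In any imputation, permute the $X$-ranks of the complete pairs so that they become concordant. Then each $G(k,l)$ decreases by at most $\sqrt{D'/2}$.*

*Proof.* Let $N'(a,a')$ count the complete pairs with $R_i'\le a$ and $S_i'\le a'$, and put $g(a)=a-N'(a,a)$. For suitable $a,a'$, the contribution of the complete pairs to $N(k,l)$ changes from $N'(a,a')$ to $\min(a,a')$. The increase is at most $g(\min(a,a'))$.

The function $g$ is nonnegative, vanishes at $0$ and $n-m$, and changes by at most one at each step. Therefore $D'=2\sum_ag(a)\ge2(\max g)^2$. ∎

**Lemma A.3.** *Let $\sigma$ be balanced on $[n']$, where $1\le n'\le n$. Insert $n-n'$ new pairs, choosing their $X$-ranks and $Y$-ranks by independent uniform injections into $[n]$. Keep the relative ranks of the old pairs. The resulting permutation of $[n]$ is balanced.*

*Proof.* A given cell $(k,l)$ contains a new pair with probability $(n-n')/n^2$. It contains an old pair with probability $(n'/n)^2/n'$. The sum is $1/n$. ∎

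**Lemma A.4.** *Suppose $X$ is missing in all incomplete pairs, and each complete pair $i$ is assigned its own incomplete partner $i^*$. There is a random imputation of $X$ such that*
$$P(R_i=k)+P(R_{i^*}=k)=2/n\qquad\text{for all complete }i\text{ and all }k,$$
*while every other pair has a uniform $X$-rank.*

*Proof.* Put $n'=n-m$. Choose the ranks of the pairs without partners by a uniform injection. If $n'\ge1$, label the remaining ranks $1,\dots,2n'$ in increasing order.

Take an independent $\zeta$, uniform on $\{0,\dots,n'-1\}$. Give $i$ the label $R_i'+\zeta$, and give $i^*$ the label $R_i'+\zeta+n'$ modulo $2n'$. This uses each label once and preserves the observed order.

The labels of $i$ and $i^*$ are uniform on complementary halves of $[2n']$. A uniform label corresponds to a uniform rank, which proves the claim. ∎

## B Proof of lower bounds

### B.1 Proof of Proposition 2.3

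For concordant data with $m\le n/2$, Lemma A.1 gives
$$D=2\sum_{k=1}^{n-1}G(k,k)\le2\sum_{k=1}^{n-1}\min(k,n-k,m)=2m(n-m).$$

Now suppose Missing Case III holds and $m\ge(3-\sqrt3)n/6$. Give $r=\min(m,\lfloor n/2\rfloor)$ missing pairs the lowest $X$-ranks and the highest $Y$-ranks. The sum of $S_i-R_i$ is $r(n-r)$ over these pairs and $-r(n-r)$ over the rest. Hence $D_{\max}\ge2r(n-r)\ge\mu(D)$.

Placing all missing pairs concordantly at the top instead gives
$$D_{\min}\le D'\le(n-m)^2/2\le0.312n^2\le\mu(D)$$
for $n\ge4$. Finally, $(3-\sqrt3)/6$ is the smaller root of $2s(1-s)=1/3$. ∎

### B.2 Proof of Proposition 2.4

The bound on $Q_{\max}$ follows from Lemmas A.1 and A.2. Each term $G(k,l)$ in $Q$ has null mean at least $\lfloor n/2\rfloor^2/n\ge n/4-1/2$. ∎

### B.3 Proof of Theorem 2.5

The statistic $H$ is a sum of six terms $G(k,l)$. By Lemma A.2, it suffices to prove $H\le m+4t$ when the complete pairs are concordant. Note that $t\le k_0\le l_0\le n-t$.

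By Lemma A.1, a complete pair has $|R_i-S_i|\le m\le h$, so it cannot straddle either outer window. Each outer window has at most $t$ straddlers in each direction.

If no complete pair straddles the middle window, then $A(k_0,l_0)\le m$, and so $H\le m+4t$.

Otherwise, by symmetry in $X$ and $Y$, assume that some complete pair has $R_i\le k_0$ and $S_i>l_0$. By concordance, no complete pair straddles in the opposite direction. Let $x$ count the incomplete pairs with $R_i\le k_0$, and let $y$ count those with $S_i\le l_0$.

The complete pairs with $R_i\le k_0$ and those with $S_i\le l_0$ form nested sets. The number of complete straddlers is therefore
$$(k_0-x)-(l_0-y)=y-x-(h-2t).$$
At most $m$ incomplete pairs straddle, so
$$A(k_0,l_0)\le m+y-x-h+2t.$$

At most $x$ incomplete pairs have $R_i\le t$, and at most $m-y$ have $S_i>n-t$. Consequently,
$$A(t,t+h)\le t+x,\qquad A(n-t-h,n-t)\le t+m-y.$$
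Adding the three inequalities gives $H\le2m-h+4t\le m+4t$.

For the mean, put $s=s_M$. Up to $O(1)$, we have $t=(1-3s)n/2$, $n-t-h=(1+s)n/2$, and $k_0=n-l_0=(1-2s)n$. Therefore
$$\mu(H)=n\{(1-3s)(1+s)+2(1-2s)^2\}+O(1)=n(3-10s+5s^2)+O(1).$$
Since $5s^2-5s+1=0$, this equals $n(2-5s)+O(1)=h+4t+O(1)$. ∎

### B.4 Proof of Proposition 2.6

By Lemma A.1, a complete pair counted by $B$ has $|R_i'-S_i'|\ge b-m+1$. There are at most $D'/(b-m+1)$ such pairs, and $m$ incomplete pairs.

Counting the cells outside the band gives
$$\mu(B)=\frac{(n-b)(n-b-1)}n\ge(1-s_L)^2n-(1-s_L)>s_Ln-1.\qquad∎$$

## C Proof of upper bounds

### C.1 Proof of Lemma 2.7

Since $s\ge1/4$, we have $\theta\le s/2$. The stated law has total mass $2s+4\theta=1$ and is symmetric about $s/2$. Directly from the definition,
$$C_x(v,u)=C_{s-x}(u,v)=C_x(1-u,1-v)+u+v-1.\tag{2}$$
Hence $E\,C_\xi(u,v)-uv$ is invariant under $(u,v)\mapsto(v,u)$ and under $(u,v)\mapsto(1-u,1-v)$. We may assume $u\le v$ and $u+v\le1$.

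If $v>u+s$, then $C_\xi(u,v)=(u-\xi)_+$, which does not change when $v$ is lowered to $u+s$. We may therefore also assume $v\le u+s$.

Put $z=(u-v+s)/2\in[0,s/2]$ and $\rho=(u+v-s)/2$. Then $u=\rho+z$, and
$$C_\xi(u,v)=(\rho-|\xi-z|)_+,\qquad uv=\rho^2+s\rho+z(s-z).$$
There is nothing to prove if $\rho\le0$. For $\rho>0$ we consider two cases.

*Case 1: $u\le s$.* The atom at $s$ contributes nothing. The rest of the law is dominated by an atom of mass $s$ at $0$ plus twice Lebesgue measure on $[0,\infty)$.

If $\rho\le z$, this gives
$$E\,C_\xi\le2\rho^2\le\rho^2+s\rho\le uv.$$
If $\rho>z$, it gives
$$E\,C_\xi\le s(\rho-z)+2\rho^2-(\rho-z)^2=uv-2z(s-\rho)\le uv.$$

*Case 2: $u>s$.* Here $\rho>s-z\ge z$, so $|\xi-z|\le\rho$ always. Completing the square gives
$$uv-E\,C_\xi=\Big(\rho-\frac{1-s}2\Big)^2+f(z),\qquad f(z)=z(s-z)+E|\xi-z|-\frac{(1-s)^2}4.$$
For $0\le z\le\theta$, we have $E|\xi-z|=s/2-z+2(sz+z^2)$. Hence
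$$f(z)=\Big(z-\frac{1-3s}2\Big)^2-\frac{5s^2-5s+1}2\ge0.$$
Every point of $[\theta,s/2]$ is a median of $\xi$, so $E|\xi-z|$ is constant there. Since $z(s-z)$ increases on this interval, $f(z)\ge f(\theta)\ge0$. ∎

### C.2 Proof of Theorem 2.8

Consider the imputation of Section 2.3.1, and put $r'=m-r$. We first show that
$$N(k,l)\le\max\{0,\ k+l-n,\ \min(k-r,\,l-r')\}.\tag{3}$$

Suppose $k\le r$, $l\le r'$, $k\ge n-r'$ or $l\ge n-r$. Then all pairs on one side of the corresponding threshold satisfy $R_i+S_i=n+1$, and so $N(k,l)=(k+l-n)_+$. Otherwise no missing pair is counted by $N(k,l)$. Exactly $k-r$ complete pairs have $R_i\le k$, and exactly $l-r'$ have $S_i\le l$. This proves (3).

In particular, if $r\ge nx$ and $r'\ge n(s-x)$, then
$$N(k,l)\le nC_x(k/n,l/n).\tag{4}$$

*Part 1.* Take $\xi$ from Lemma 2.7 and set $r=\lceil n\xi\rceil$. Since $m\ge s_Mn+1$, we have $r\le m$ and $r'\ge n(s_M-\xi)$. By (4) and Lemma 2.7, $E\,N(k,l)\le kl/n$ for all $k,l$. Identity (1) gives $E\,T\ge\mu(T)$, so $T_{\max}\ge\mu(T)$.

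*Part 2.* Take $s=1/4$. Choose $(r,\xi)=(0,0)$ or $(m,1/4)$ with equal probability, so that (4) holds with $x=\xi$. Write $\bar C=E\,C_\xi$. By (1) and $w(k,l)=w(k,n-l)$, it suffices to show
$$\Gamma(u,v):=\bar C(u,v)+\bar C(u,1-v)-u\le0.$$

By (2), $\Gamma$ is invariant under all symmetries of the square. We may therefore assume $u\le v\le1/2$. For $y\in\{v,1-v\}$,
$$2\bar C(u,y)=(u-\tfrac14)_++\big(\min(u,\,y-\tfrac14)\big)_+.$$
This is at most $u$ if $u\le1/4$, and at most $u+y-1/2$ if $u>1/4$. Summing over the two values of $y$ gives $\Gamma\le0$ in either case. Hence $T_{\max}\ge\mu(T)$.

Finally, reverse $Y$ and use the array $-c(k,n+1-l)$. Its weights are $w(k,n-l)$, so it belongs to the same class as $c$. Applying the result just proved gives $T_{\min}\le\mu(T)$ in both parts. ∎

### C.3 Proof of Lemma 2.9

Put $p=1-s_L$, so that $2s_L-s_L^2=p$. Let
$$q=\lfloor\sqrt n\rfloor,\qquad K=\lfloor n/q\rfloor\le q+2,\qquad g=\lfloor s_LK\rfloor\ge1.$$
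We construct a permutation of $\{0,\dots,qK-1\}$ of the form
$$\sigma(i)=i+e+q\,\delta_{i\bmod q}\pmod{qK}.$$
Here $e$ is uniform on $\{0,\dots,q-1\}$ and independent of $\delta_0,\dots,\delta_{q-1}\in\mathbb Z_K$.

This map sends the residue classes modulo $q$ bijectively onto distinct residue classes, so it is a permutation. It is balanced provided each $\delta_j$ is uniform on $\mathbb Z_K$.

*Choice of the offsets.* Let $J=\{-g,\dots,g-1\}$. Its elements are distinct modulo $K$, because $2g<K$. For $d\in J$, define
$$\ell(d)=K-\max(d+1,-d),\qquad Z=\sum_{d\in J}\ell(d)=2gK-g(g+1),\qquad\lambda(d)=\frac Z{K\ell(d)}.$$
Since $g\le s_LK$, we have $K^2-3gK+g^2\ge0$. Hence $Z\le K(K-g)\le K\ell(d)$, and so $\lambda(d)\le1$.

Choose the offsets in three steps.

1. Draw $d\in J$ with probability $\ell(d)/Z$.
2. Draw a size $\lfloor q\lambda(d)\rfloor$ or $\lceil q\lambda(d)\rceil$ with mean $q\lambda(d)$. Select a uniformly random set of that many classes, and put $\delta_j=d$ on it.
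3. For every other class, draw $\delta_j$ uniformly from $\mathbb Z_K\setminus J$.

For each $d\in J$, we have $P(\delta_j=d)=\lambda(d)\ell(d)/Z=1/K$. The remaining values are equally likely, so each $\delta_j$ is uniform.

*The increasing subsequence.* The selected classes share the shift $e+qd$, whose absolute value is at most $q(K-\ell(d))$. Each selected class thus contains at least $\ell(d)$ indices that do not wrap around. On all these indices $\sigma(i)=i+e+qd$, so they form an increasing subsequence. Its length is at least
$$(q\lambda(d)-1)\ell(d)\ge qZ/K-K.$$

Since $s_LK-1<g<K/2$, we have $Z\ge pK^2-\tfrac52K$. Using $qK>n-q$, the length is at least
$$pqK-\tfrac52q-K\ge pn-4.2\sqrt n-2\ge pn-5\sqrt n.$$
Lemma A.3 extends $\sigma$ to a balanced permutation of $[n]$ that retains this subsequence. ∎

### C.4 Proof of Theorem 2.10

It suffices to construct a balanced random imputation. Then $E\,T=\mu(T)$, which lies between $T_{\min}$ and $T_{\max}$.

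*Part 1.* The hypothesis and $m\le n$ force $n\ge66$. The permutation of Lemma 2.9 always has an increasing subsequence of length $n-m$. Assign the complete pairs to this subsequence in their observed order, and assign the missing pairs to the remaining points.

*Part 2.* Give each complete pair $i$ its own missing partner $i^*$, and impute $X$ by Lemma A.4. Independently, give $i$ and $i^*$ the $Y$-ranks $2S_i'-1$ and $2S_i'$ in uniformly random order. Give the other missing pairs the remaining $Y$-ranks in a fixed order. The $X$-rank attached to each $Y$-rank is then uniform. ∎

## D Proof of additional results

### D.1 Proof of Theorem 2.11

*Part 1.* By Lemma A.2, we may assume concordance at a cost of $\sqrt{D'/2}$. Put $k=\lfloor n/2\rfloor$, so that $Q\le G(k,k)+1$. We have
$$G(k,k)=\#\{i:R_i\le k<S_i\}=\#\{i:S_i\le k<R_i\}.$$
By concordance, at least one of these two sets contains no complete pair. The numbers of incomplete pairs with $S_i>k$ and with $S_i\le k$ are both $sn/2+o_P(n)$, which gives the result.

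*Part 2.* Let $M\ge0$ be the largest excess of complete over incomplete pairs in any interval of $Y$-ranks. Put $\eta=2s-1>0$. By Hoeffding's inequality, an interval of length $L$ has excess at least $x>0$ with probability at most
$$\exp\{-(x+\eta L)^2/(2L)\}\le e^{-2\eta x}.$$
A union bound gives $M=O_P(\log n)$. Also, $m\ge n/2$ with probability tending to one, and we work on this event.

Scan the $Y$-ranks upwards. Each complete pair joins a queue. Each incomplete pair becomes the partner of a waiting pair, if there is one, and removes it from the queue. The queue never exceeds $M$. At the end, give the pairs still waiting any unused partners. For every $l$, at most $2M$ couples then have one $Y$-rank at most $l$ and the other above $l$.

Impute $X$ by Lemma A.4. Summing over complete pairs $i$,
$$E\,T-\mu(T)=\sum_i\sum_{k=1}^n\Big\{P(R_i=k)-\frac1n\Big\}\{c(k,S_i)-c(k,S_{i^*})\}.$$
The first factor has absolute value at most $1/n$. Telescoping the second gives
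$$|E\,T-\mu(T)|\le2M\,V(c)=O_P(\log n).$$
Since $T_{\min}\le E\,T\le T_{\max}$, the result follows. ∎

### D.2 Proof of Proposition 3.1

The scores of $Q$, $H$ and $B$ lie in $[0,3]$. By Hoeffding's variance formula [5], the null variance of a linear statistic is at most $(n-1)^{-1}\sum_{k,l}c(k,l)^2$, which here is $O(n)$. Chebyshev's inequality therefore gives $\gamma_-\ge\mu(T)-O(\sqrt n)$.

Let $D$ be the footrule of the full sample before any values are lost. The Glivenko–Cantelli theorem and the law of large numbers give $D/n^2\to\phi$ almost surely. Deleting pairs never increases the footrule [7, Theorem 1]. Hence
$$D'\le\phi n^2+o(n^2),$$
uniformly over the choice of missing entries.

Substitute this bound and $m\le sn$ into Proposition 2.4, Theorem 2.5 and Proposition 2.6. For $B$, note that $s+\sqrt\phi<s_L$ implies $s+\phi/(s_L-s)<s_L$. In each case the upper bound is eventually at most $\mu(T)-\varepsilon n$ for some $\varepsilon>0$, and so it lies below $\gamma_-$. ∎
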